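# The effective dimension determines the generalization error of smooth models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The effective dimension measures the capacity of a model through the spectrum of its Fisher information. It is known to bound the generalization error from above, with constants that grow with the number of parameters. We prove a two-sided bound that has no such constant. When the true parameter is Gaussian, the optimal generalization error after $n$ samples is the effective dimension divided by $n$, up to factors polynomial in $\log n$ and in an approximation degree of the model. For networks of fixed depth with activations such as tanh or GELU, these factors are polylogarithmic in $n$ at every width. For polynomial models, the same method bounds the error of any trained predictor under any data distribution.

## 1 Introduction

How many examples does it take to learn a given model? For a linear model with Gaussian weights, the answer can be read from a spectrum. Each eigenvalue of the Fisher information above the noise level $1/n$ costs about $1/n$ in error, and each smaller eigenvalue costs about its own size.

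Abbas, Sutter, Figalli and Woerner [1] proposed that this spectrum also measures the capacity of a neural network. They observed that their local effective dimension follows the test error, and they proved an upper bound. That bound assumes control of $\nabla\log F$, where $F$ is the Fisher information, and contains an unspecified constant depending on the number $d$ of parameters. They left its tightness open, particularly for deep networks.

The difficulty is that $F$ describes only infinitesimal changes of the parameters. In a nonlinear model, the directions that it ignores at one point can matter at the next. We show that for smooth models this costs little, however large $d$ is. The main results are as follows.

- The effective dimension bounds the optimal generalization error from above and below, for each model and at each sample size (Theorem 4). No rank assumption is made, and the constants are universal.
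- For smooth networks of depth $L$, the two bounds agree within a factor $(\log n)^{O(L)}$, uniformly in the widths and the input dimension (Proposition 3).
- Behind both bounds is a dimension-free equivalence between the description length of a polynomial map and the expected log-determinant built from its Jacobian (Proposition 8).
- For polynomial models, an effective dimension computed from the training inputs bounds the error of the trained predictor (Theorem 10).

| | Clarke–Barron [2] | Gaussian processes [3] | Efroimovich [4] | Local ED [1] | Theorem 4 |
|---|:-:|:-:|:-:|:-:|:-:|
| Finite data | ✗ | ✓ | ✓ | ✓ | ✓ |
| Nonlinear models | ✓ | ✗ | ✓ | ✓ | ✓ |
| Uniform in $d$ | ✗ | ✓ | ✓ | ✗ | ✓ |
| Two-sided for each model | ✓ | ✓ | ✗ | ✗ | ✓ |

**Table 1.** Results that relate learning to a Fisher log-determinant.

## 2 Preliminaries

### 2.1 Related work

The effective dimension was introduced in [5], localized in [1] and modified in [6]. Recent bounds for trained networks use feature spectra multiplied by layer widths [7], or the Fisher information together with the Hessian and a regularity assumption on the learning rule [8]. These works give no matching lower bound for each model.

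For fixed $d$ and $n\to\infty$, the Bayes error is known for regular [2] and singular [9] models. Approximating mutual information by an averaged Fisher log-determinant is also established practice in neural coding [10], where its justification is asymptotic. Haussler and Opper [11] and Jeon, Zhu and Van Roy [12] express the Bayes error through entropy and rate-distortion. Our Lemma 9 is a variant of their bounds. The new step is to evaluate the rate-distortion function from the Fisher spectrum. In fixed dimension, estimating entropy from derivatives is the subject of Yomdin's quantitative Sard theory [13].

Several ideas in the proof are borrowed. The density estimate in Lemma 5 is the heat kernel comparison of Cheng, Li and Yau [14], and a diffusion adapted to a complex variety appears in Klartag's work [15]. Rotating two Gaussian vectors is the Maurey–Pisier device, which was combined with Bernstein's inequality in [16]. The logarithmic moment estimate in Lemma 7 is Barvinok's [17].

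### 2.2 Generalization error

Let $p_\theta(x,y)=p(x)p(y|x;\theta)$ with $\theta\in\mathbb R^d$. We assume $p_\theta\le\Lambda\nu$ for a fixed probability density $\nu$ and a constant $\Lambda$. For a finite label set $\mathcal Y$, this always holds with $\Lambda=|\mathcal Y|$.

The true parameter is drawn from $\mathcal N(\theta^\star,\Sigma)$. The choice $\Sigma=(\varepsilon^2/d)\,\mathrm{id}$ corresponds to the $\varepsilon$-ball of [1], and the usual random initialization of a network is another choice. Given $\theta$, the sample $S_n$ consists of $n$ independent draws from $p_\theta$. The *optimal generalization error* is
$$\mathcal E_n=\inf_{\hat p}\ \mathbb E\,\mathrm{KL}(p_\theta\,\|\,\hat p_{S_n}),$$
the least expected excess cross-entropy that any learning algorithm can achieve.

The posterior predictive distribution attains this infimum, so $\mathcal E_n=I(\theta;S_{n+1})-I(\theta;S_n)$, where $I$ is mutual information. We call $W$ *side information* if it is independent of the data given $\theta$. A learner may ignore side information and surplus data. Hence, for $N\ge n$,
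$$n\mathcal E_n\le I(\theta;S_n),\qquad I(\theta;S_N|W)-I(\theta;S_n|W)\le N\mathcal E_n. \tag{1}$$

We use four standard facts.

- **Variational inequality.** $\mathbb E_\mu g\le \mathrm{KL}(\mu\|\mu')+\log\mathbb E_{\mu'}e^g$.
- **Hypercontractivity** [18]. If $\xi,\xi'$ are jointly Gaussian standard vectors with cross-covariance $\rho\,\mathrm{id}$, $\rho\ge0$, then $\mathbb E\,u(\xi)v(\xi')\le\|u\|_{1+\rho}\|v\|_{1+\rho}$.
- **Gaussian estimation** [19]. If $Y$ is $X$ plus independent standard Gaussian noise, then $\mathbb E\|X-\mathbb E[X|Y]\|^2\le2I(X;Y)$. This follows from the I-MMSE formula, since the error decreases with the signal strength.
- **Hellinger comparison** [20]. If $p\le Rp'$ for probability densities $p,p'$, then $\mathrm{KL}(p\|p')\le(2+\log R)\|\sqrt p-\sqrt{p'}\|^2$.

### 2.3 Fisher information

For a map $f$ into a Hilbert space, $J_f$ denotes its Jacobian and $\|J_f\|$ its Hilbert–Schmidt norm. Put $h(\theta)=2\sqrt{p_\theta}\in L^2$. Then $\|h\|=2$, and the Fisher information is
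$$F(\theta)=J_h(\theta)^{\mathsf T}J_h(\theta).$$
We assume that $h$ lies in the Gaussian Sobolev space $W^{1,2}$.

## 3 Effective dimension

### 3.1 Local effective dimension

**Definition 1.** For $\theta\sim\mathcal N(\theta^\star,\Sigma)$, let
$$\Delta(\kappa)=\mathbb E\log\det\big(\mathrm{id}+\kappa\Sigma F(\theta)\big).$$
The *effective dimension* at sample size $n\ge2$ is $d_n=\Delta(n)/\log n$.

This differs from the definition in [1] in three ways. The neighbourhood is Gaussian. The average is taken outside the logarithm, which can only lower the value. Finally, $F$ is measured against $\Sigma$ at resolution $1/n$. Normalizing $F$ by its trace would erase the signal strength, on which the error depends.

All our quantities are invariant under affine changes of parameter. In Sections 3 and 4 we therefore take $\theta$ to be standard Gaussian, except when describing networks.

For a general map $f$, write $\Delta_f(\kappa)=\mathbb E\log\det(\mathrm{id}+\kappa J_f^{\mathsf T}J_f)$. This function vanishes at $0$, is increasing and concave in $\kappa$, and is convex in $\log\kappa$. It also satisfies
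$$\Delta_f(\kappa)\le2\Delta_g(\kappa)+2\kappa\,\mathbb E\|J_f-J_g\|^2. \tag{2}$$
Indeed, $(A+B)^{\mathsf T}(A+B)\preceq2A^{\mathsf T}A+2B^{\mathsf T}B$, and $\log\det(\mathrm{id}+X+Y)\le\log\det(\mathrm{id}+X)+\operatorname{tr}Y$ for $X,Y\succeq0$.

### 3.2 Degree of a model

Let $h=\sum_kh_k$ be the Hermite expansion of $h$, with $h_k$ of degree $k$. Recall that $\mathbb E\|J_h\|^2=\sum_kk\,\mathbb E\|h_k\|^2$.

**Definition 2.** The *degree* $q_n$ of the model is the least integer $q\ge1$ with $\sum_{k>q}k\,\mathbb E\|h_k\|^2\le1/n$.

The degree is always finite, and for smooth networks it does not grow with their width.

**Proposition 3.** *Let $A,B\ge1$. Consider a feedforward network with $L$ affine layers, input coordinates in $[-1,1]$ and a softmax output on $|\mathcal Y|\ge2$ labels. Assume the following.*

- *The activation satisfies $|\varphi(0)|\le A$ and $\sup_{\mathbb R}|\varphi^{(k)}|\le k!A^k$ for all $k\ge1$.*
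- *The weights and biases are independent Gaussians. At each neuron, the absolute values of their means sum to at most $B$, and their variances sum to at most $B^2$.*

*Then $q_n\le\big(C_{A,B}\log(n|\mathcal Y|)\big)^{L+2}$.*

The hypotheses cover tanh, sigmoid, softplus and GELU with the standard centred initializations. The proof is in Appendix A.

## 4 Generalization and the effective dimension

### 4.1 Two-sided generalization bound

**Theorem 4.** *There is a universal constant $C$ such that the following holds for every model as in Section 2 and every $n\ge2$. With $q=q_n$ and $b=2+\log(n\Lambda)$,*
$$\frac{1+d_n\log n}{Cq^6b^2}\ \le\ 1+n\mathcal E_n\ \le\ Cq^2b^2\,(1+d_n\log n).$$

For the networks of Proposition 3, the quantities $1+n\mathcal E_n$ and $1+d_n$ thus agree within a factor $(C_{A,B}\log(n|\mathcal Y|))^{O(L)}$. No relation between width and sample size is required.

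### 4.2 Proof of Theorem 4

We move the parameter randomly while keeping the model almost fixed. Real noise would move the model through its second derivatives. Circularly symmetric complex noise has no such effect on a holomorphic function, so we work in $\mathbb C^d$.

Let $\gamma_{a,t}$ be the measure on $\mathbb C^d$ with density $(\pi t)^{-d}e^{-\|w-a\|^2/t}$. If $A(w)$ is a holomorphic matrix, then $\det(\mathrm{id}+A^*A)$ is a sum of squared moduli of minors. Its logarithm is therefore plurisubharmonic (psh).

**Lemma 5.** *Let $P:\mathbb C^d\to\mathbb C^m$ be polynomial, let $t>0$, and put $G=\mathrm{id}+tJ_P^*J_P$. There is a Markov kernel $a\mapsto Q_a$ on $\mathbb C^d$ such that:*

*(i) $u(a)\le\mathbb E_{Q_a}u\le\mathbb E_{\gamma_{a,t}}u$ for every smooth psh function $u$ of polynomial growth;*

*(ii) $\mathrm{KL}(Q_a\|\gamma_{a,t})+\mathbb E_{Q_a}\|P-P(a)\|^2\le\mathbb E_{\gamma_{a,t}}\log\det G$.*

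*Proof.* Let $B$ be complex Brownian motion with $B_t\sim\gamma_{0,t}$. The matrix $G^{-1/2}$ is smooth and has operator norm at most one. So
$$\mathrm dw_s=G(w_s)^{-1/2}\,\mathrm dB_s,\qquad w_0=a,$$
has a unique global solution, and $\sup_{s\le t}\|w_s\|$ has all moments. Let $Q_a$ be the law of $w_t$.

The brackets $\langle w^j,w^k\rangle$ vanish, so only the mixed derivatives $\partial\bar\partial$ contribute to the drift in Itô's formula. Hence $u(w_s)$ is a submartingale, which is the first inequality in (i).

For the second, take an independent copy $B'$ of $B$ and set
$$N_s=\int_0^s\big(\mathrm{id}-G(w_r)^{-1}\big)^{1/2}\,\mathrm dB'_r.$$
By Lévy's characterization, $w_t+N_t\sim\gamma_{a,t}$. Given $B$, the law of $N_t$ is invariant under multiplication by $e^{i\phi}$. The sub-mean inequality on circles then gives $u(w_t)\le\mathbb E[u(w_t+N_t)\,|\,B]$.

For (ii), let $X(w)=(w,\sqrt tP(w))$, so that $J_X^*J_X=G$. Since $X$ is holomorphic, $\mathrm dX(w_s)=J_XG^{-1/2}\mathrm dB_s$, and $J_XG^{-1/2}$ is an isometry. Fix $v\in\mathbb C^d$ and $\eta>0$. The process $R_s=\|X(w_s)-X(v)\|^2$ has drift $d$ and quadratic variation at rate at most $2R_s$. With $\tau=t+\eta-s$, the drift of $\tau^{-d}e^{-R_s/\tau}$ is thus at most
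$$\tau^{-d}e^{-R_s/\tau}\Big(\frac d\tau-\frac{R_s}{\tau^2}-\frac d\tau+\frac{R_s}{\tau^2}\Big)=0.$$
This nonnegative process is a supermartingale, so
$$\mathbb E\,(\pi\eta)^{-d}e^{-\|X(w_t)-X(v)\|^2/\eta}\le(\pi(t+\eta))^{-d}e^{-\|X(a)-X(v)\|^2/(t+\eta)}.$$

Multiply by $\psi(v)\det G(v)$, where $\psi\ge0$ is continuous with compact support, and integrate over $v$. On the left substitute $v=w_t+\sqrt\eta\,z$. Since $\int\pi^{-d}e^{-z^*Gz}\mathrm dz=1/\det G$, Fatou's lemma shows that the lower limit of the left side as $\eta\to0$ is at least $\mathbb E\psi(w_t)$. Consequently
$$\frac{\mathrm dQ_a}{\mathrm d\gamma_{a,t}}\le\det G\cdot e^{-\|P-P(a)\|^2}.$$
Take logarithms, integrate against $Q_a$, and apply (i) to $\log\det G$. ∎

The next lemma returns us to real parameters.

**Lemma 6.** *Let $A$ be a matrix polynomial of degree at most $q$, and let $w(\phi)=c+v\cos\phi+v'\sin\phi$. Let $\Psi(A)$ be either $\log\det(\mathrm{id}+A^*A)$ or $\|A\|^2$. There is a probability measure $\omega$ on $[0,2\pi)$, depending only on $q$, such that*
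$$\Psi\big(A(w(i/q))\big)\le\int\Psi\big(e\,A(w(\phi))\big)\,\mathrm d\omega(\phi).$$

*Proof.* With $\zeta=e^{i\phi}$, the matrix $e\,\zeta^qA(w(\phi))$ is a polynomial in $\zeta$. Its composition with $\Psi$ is subharmonic, and $\Psi$ ignores scalar factors of modulus one. Apply the Poisson inequality at $\zeta=e^{-1/q}$, where $e\,\zeta^q=1$. ∎

Lemma 5 bounds the cost of holding a polynomial fixed from above. We now bound that cost from below.

**Lemma 7.** *Let $P:\mathbb R^d\to\mathbb R^m$ have degree at most $q$, and let $\Gamma$ be a Gaussian measure with covariance at least $s^2\mathrm{id}$. For every probability measure $\mu$ and every $u\in\mathbb R^m$,*
$$\mathrm{KL}(\mu\|\Gamma)+\mathbb E_\mu\|P-u\|^2\ge\tfrac12\,\mathbb E_\mu\log\det\Big(\mathrm{id}+\frac{s^2}{200q^2}J_P^{\mathsf T}J_P\Big)-\log2.$$

*Proof.* An affine substitution reduces the claim to standard $\Gamma$ and $s=1$. Let $e_r$ be the $r$-th elementary symmetric function of the eigenvalues of $J_P^{\mathsf T}J_P$. We claim that
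$$\mathbb E_\Gamma\big[e_r^{1/2}\,e^{-\|P-u\|^2}\big]\le(7q)^r. \tag{3}$$
This is trivial for $r=0$. For $r\ge1$, take independent standard Gaussian vectors $\xi_j,\xi_j'$ and an independent standard Gaussian $r\times m$ matrix $\Pi$. On the torus $[0,2\pi)^r$ define
$$\theta(\phi)=r^{-1/2}\sum_{j=1}^r(\xi_j\cos\phi_j+\xi'_j\sin\phi_j),\qquad T(\phi)=\Pi\big(P(\theta(\phi))-u\big).$$
In the variables $\cos\phi_j,\sin\phi_j$, a fibre of $T$ is given by $r$ equations of degree at most $q$ and $r$ quadrics. By Bézout's theorem, a regular value has at most $(2q)^r$ preimages. The area formula gives
$$\int|\det J_T|\,e^{-\|T\|^2/r}\,\mathrm d\phi\le(2q)^r(\pi r)^{r/2}. \tag{4}$$

For fixed $\phi$, the vector $\theta=\theta(\phi)$ is standard Gaussian. Moreover $J_T=r^{-1/2}\Pi J_P(\theta)\Xi$, where $\Xi$ is a standard Gaussian $d\times r$ matrix independent of $(\theta,\Pi)$. Condition on $\theta$. The Cauchy–Binet formula gives $\mathbb E\det(\Pi J_P\Xi)^2=r!^2e_r$.

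For any linear map $A$ and standard Gaussian $g$, diagonalization and concavity of the logarithm give
$$\mathbb E\log\|Ag\|^2\ge\log\|A\|^2+\mathbb E\log g_1^2\ge\log\|A\|^2-\log4.$$
The determinant is multilinear in the $r$ rows of $\Pi$ and the $r$ columns of $\Xi$. Applying the last inequality to these $2r$ vectors in turn yields
$$\exp\mathbb E\log|\det(\Pi J_P\Xi)|\ge4^{-r}r!\,e_r^{1/2}.$$
Also $\mathbb E\|T\|^2/r=\|P(\theta)-u\|^2$. By Jensen's inequality, the conditional mean of the integrand in (4) is at least $r^{-r/2}4^{-r}r!\,e_r^{1/2}e^{-\|P-u\|^2}$. Averaging (4), we find that the left side of (3) is at most
$$(4q/\sqrt\pi)^r\,r^r/r!\le(4eq/\sqrt\pi)^r\le(7q)^r.$$

Finally, $\det(\mathrm{id}+\lambda^2J_P^{\mathsf T}J_P)^{1/2}\le\sum_r\lambda^re_r^{1/2}$. For $\lambda\le1/(14q)$, (3) therefore gives
$$\mathbb E_\Gamma\big[\det(\mathrm{id}+\lambda^2J_P^{\mathsf T}J_P)^{1/2}e^{-\|P-u\|^2}\big]\le2.$$
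The variational inequality completes the proof. ∎

Define the *description length* of a map $f$ given $W$ as
$$\mathcal L(f|W)=\inf_U\big\{I(\theta;U|W)+\mathbb E\|f(\theta)-U\|^2\big\},$$
where $U$ ranges over random vectors jointly distributed with $(\theta,W)$. We write $\mathcal L(f)$ when $W$ is constant. The triangle inequality gives
$$\mathcal L(f|W)\le2\mathcal L(g|W)+2\,\mathbb E\|f-g\|^2. \tag{5}$$

**Proposition 8.** *Let $P$ be a polynomial map of degree at most $q$, and put $\beta=21/q^2$ and $\kappa_0=(16800q^2)^2$.*

*(a) We have*
$$\tfrac12\Delta_P\big(1/(200q^2)\big)-\log2\ \le\ \mathcal L(P)\ \le\ 18q^2\Delta_P(\beta).$$

*(b) There are side information $W$ and a function $V$ of $W$ such that $E:=\mathbb E\|P(\theta)-V\|^2$ is finite and, for all $\kappa\ge\kappa_0$,*
$$\mathcal L(\sqrt\kappa P\,|\,W)\ge E+\Delta_P(2\beta)-\Delta_P(\beta)-2.$$

*Proof.* The range of $P$ spans a finite-dimensional space, which we identify with $\mathbb R^m$. Projecting $U$ onto it increases neither term in $\mathcal L$. The lower bound in (a) follows by applying Lemma 7 to the law of $\theta$ given $U$ and averaging.

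*Step 1: the side information.* Put $\alpha=1/q$ and $t=2\sinh^2\alpha$, so that $e^2t\le\beta$. Given $\theta$, draw $W$ from the measure $Q_\theta$ of Lemma 5, and set $V=\operatorname{Re}P(W)$. Let $\mu$ be the law of $(\theta,W)$. Let $\Gamma$ be the Gaussian law obtained by drawing $W$ from $\gamma_{\theta,t}$ instead, and put $K=\mathrm{KL}(\mu\|\Gamma)$.

Under $\Gamma$, the vector $W$ has the law of $\xi\cos(i\alpha)+\xi'\sin(i\alpha)$, where $\xi,\xi'$ are independent standard real Gaussians. For real $\phi$, the vector $\xi\cos\phi+\xi'\sin\phi$ is standard Gaussian. Lemmas 5(ii) and 6 therefore give
$$K+E+\mathbb E\|\operatorname{Im}P(W)\|^2\le\Delta_P(\beta). \tag{6}$$

*Step 2: the upper bound in (a).* Let $Y=P(\theta)+Z$, where $Z$ is independent standard Gaussian noise with density $\chi$. Put $I=I(\theta;Y)<\infty$ and
$$u_y(\theta)=\frac{\chi(y-P(\theta))}{\mathbb E_\Gamma\chi(y-P(\theta))},\qquad v_y(W)=\frac{\chi(y-V)}{\mathbb E_\Gamma\chi(y-V)}.$$
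Under $\Gamma$, the vectors $\theta$ and $\operatorname{Re}W$ have correlation $\rho=1/\cosh\alpha$, and $\operatorname{Im}W$ is independent of both. Hypercontractivity, with Jensen's inequality in the variable $\operatorname{Im}W$, gives $\mathbb E_\Gamma(u_yv_y)^{1/(1+\rho)}\le1$ for every $y$.

The divergence of the true law of $(\theta,W,Y)$ from $\Gamma\otimes\mathrm{law}(Y)$ is $K+I$. By the variational inequality,
$$\mathbb E\log u_Y+\mathbb E\log v_Y\le(1+\rho)(K+I).$$
The first expectation equals $I$. The second equals $I-E/2+\mathrm{KL}(\mathrm{law}(Y)\|\bar p)$, where $\bar p$ is the density in the denominator of $v_y$. Hence, by (6),
$$(1-\rho)I\le(1+\rho)K+E/2\le2\Delta_P(\beta).$$
Since $1-\rho\ge\alpha^2/3$, we obtain $I\le6q^2\Delta_P(\beta)$. Choosing $U=\mathbb E[P(\theta)|Y]$ and using the Gaussian estimation bound gives $\mathcal L(P)\le3I$.

*Step 3: proof of (b).* By the chain rule $K=K_1+K_2$, where
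$$K_1=\mathrm{KL}(\mu_W\|\Gamma_W),\qquad K_2=\mathbb E\,\mathrm{KL}(\mu_{\theta|W}\|\Gamma_{\theta|W}).$$
Put $a=1/(400q^4)$. We apply Lemma 7 to each term.

The measure $\Gamma_W$ on $\mathbb R^{2d}$ has covariance at least $q^{-2}\mathrm{id}$. The real polynomial map $\operatorname{Im}P$ has Jacobian $A=(\operatorname{Im}J_P,\operatorname{Re}J_P)$, and
$$AA^{\mathsf T}=\tfrac12\big(J_PJ_P^*+\overline{J_PJ_P^*}\big)\succeq\tfrac12J_PJ_P^*.$$
Lemma 7, followed by the first inequality of Lemma 5(i), gives
$$K_1+\mathbb E\|\operatorname{Im}P(W)\|^2\ge\tfrac12\mathbb E\log\det\big(\mathrm{id}+aJ_P^*J_P(W)\big)-\log2\ge\tfrac12\Delta_P(a)-\log2. \tag{7}$$

The measure $\Gamma_{\theta|W}$ has covariance $\tanh^2\!\alpha\cdot\mathrm{id}\succeq\mathrm{id}/(2q^2)$. Apply Lemma 7 to $\sqrt\kappa P$ and the law of $\theta$ given $(W,U)$, and average. This gives
$$K_2+I(\theta;U|W)+\mathbb E\|\sqrt\kappa P-U\|^2\ge\tfrac12\Delta_P(a\kappa)-\log2. \tag{8}$$
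Adding (7) and (8) and subtracting (6), we find
$$\mathcal L(\sqrt\kappa P|W)\ge E+\tfrac12\Delta_P(a)+\tfrac12\Delta_P(a\kappa)-\Delta_P(\beta)-2\log2.$$
By convexity in $\log\kappa$, the two halves sum to at least $\Delta_P(a\sqrt\kappa)$. Since $a\sqrt{\kappa_0}=2\beta$, this proves (b). ∎

It remains to connect description length with learning.

**Lemma 9.** *Let $g=\sqrt{n/8}\,h$ and $b=2+\log(n\Lambda)$. For any side information $W$,*
$$\tfrac12\mathcal L(g|W)\le I(\theta;S_n|W)\le8b\,\mathcal L(g|W)+2b.$$

*Proof.* Write $I=I(\theta;S_n|W)$, which is at most $n\log\Lambda$. Draw $\theta'$ from the posterior given $(S_n,W)$ and put $U=g(\theta')$. Then $I(\theta;U|W)\le I$.

As a reference law, draw $\theta'$ given $W$ only. The true law has divergence $I$ from this one. With $\varrho=\int\sqrt{p_\theta p_{\theta'}}$, we have $\|g(\theta)-U\|^2=n(1-\varrho)$. Under the reference law, the variable
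$$\tfrac12\log\frac{p_{\theta'}^{\otimes n}(S_n)}{p_\theta^{\otimes n}(S_n)}+n(1-\varrho)$$
has exponential moment $\mathbb E\,\varrho^ne^{n(1-\varrho)}\le1$. Under the true law its first term has mean zero, being half the difference of two identically distributed, integrable information densities. The variational inequality gives $\mathbb E\|g-U\|^2\le I$, which proves the lower bound.

For the upper bound take any $U$, and realize it independently of the data given $(\theta,W)$. Set $p'=U^2/\|U\|^2$, with $p'=\nu$ if $U=0$. Since $g=\sqrt{n/2}\sqrt{p_\theta}$, and normalizing a vector at most doubles its distance from a unit vector,
$$n\|\sqrt{p_\theta}-\sqrt{p'}\|^2\le8\|g-U\|^2.$$
Let $\tilde p=(1-1/n)p'+\nu/n$, so that $p_\theta\le n\Lambda\tilde p$. The Hellinger comparison and convexity of the squared Hellinger distance give $n\,\mathrm{KL}(p_\theta\|\tilde p)\le b(8\|g-U\|^2+2)$. We conclude with
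$$I\le I(\theta;U|W)+I(\theta;S_n|U,W)\le I(\theta;U|W)+n\,\mathbb E\,\mathrm{KL}(p_\theta\|\tilde p).\qquad∎$$

We can now deduce Theorem 4. The symbol $\lesssim$ hides universal constants. Let $f=\sqrt{8bn}\,h$, and let $P$ be the sum of its Hermite components of degree at most $q$. By Definition 2,
$$\mathbb E\|f-P\|^2\le\mathbb E\|J_f-J_P\|^2\le8b.$$

*Upper bound.* We have $\sqrt{n/8}\,h=f/(8\sqrt b)$, and shrinking a map does not increase its description length. By (1), Lemma 9, (5) and Proposition 8(a),
$$n\mathcal E_n\le8b\,\mathcal L(f)+2b\lesssim b\big(q^2\Delta_P(\beta)+b\big).$$
By (2) and concavity, $\Delta_P(\beta)\lesssim b(1+\Delta(n))$. This is the upper bound.

*Lower bound.* Take $W,V,E$ from Proposition 8(b), and put $\delta=\Delta_P(2\beta)-\Delta_P(\beta)$. Choose $\kappa\in[\kappa_0,2\kappa_0]$ so that $N=64bn\kappa$ is an integer. Then $\sqrt{N/8}\,h=\sqrt\kappa f$.

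Lemma 9 at sample size $n$, with $U=V/(8\sqrt b)$, gives
$$I(\theta;S_n|W)\le\tfrac18\mathbb E\|f-V\|^2+2b\le\tfrac14E+4b.$$
Lemma 9 at sample size $N$, with (5) and Proposition 8(b), gives
$$I(\theta;S_N|W)\ge\tfrac14(E+\delta-2)-4\kappa b.$$
The term $E$ cancels on subtraction. Hence (1) yields
$$\delta\lesssim N\mathcal E_n+\kappa b\lesssim q^4b\,(1+n\mathcal E_n).$$

Next, $\beta\,\mathbb E\|J_P\|^2\le\beta q\,\mathbb E\|f\|^2\le672bn$. So $\Delta_P(2^{-k}\beta)\le1$ for $k=\lceil\log_2(672bn)\rceil\lesssim b$. By convexity in $\log\kappa$, each of the $k$ doublings from $2^{-k}\beta$ to $\beta$ adds at most $\delta$. Thus $\Delta_P(\beta)\le1+k\delta$. Concavity and (2) finally give
$$\Delta(n)\le q^2\Delta(n/q^2)\le q^2\Delta_f(\beta)\lesssim q^2\big(\Delta_P(\beta)+b\big)\lesssim q^6b^2(1+n\mathcal E_n).\qquad∎$$

### 4.3 Remarks on the bound

**Learning curves.** The value $\frac12\log\det(\mathrm{id}+n\Sigma F(\theta))$ is the information gained in the Gaussian linear model with Fisher information $F(\theta)$. Theorem 4 thus says that a smooth network is statistically about as hard to learn as its linearization at the true parameter, although the learner is not given that linearization. For example, suppose the nonzero eigenvalues of $\Sigma F(\theta)$ are of order $i^{-a}$ for $i\le r$, with $a>1$. For networks of fixed depth, $\mathcal E_n=n^{1/a-1+o(1)}$ throughout $n\le r^a$, uniformly in the width.

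**The position of the average matters.** Efroimovich's inequality [4] bounds $I(\theta;S_n)$ by $\frac12\log\det(\mathrm{id}+n\,\mathbb EF)$. Consider the binary classifier with logit $x\langle u,v\rangle/\sqrt w$, where $x=\pm1$ and $u,v\in\mathbb R^w$ are standard Gaussian. Here $F$ has rank one, and $\Delta(n)\le\log(1+n)$. But $\mathbb EF$ is a multiple of the identity of order $1/w$, so Efroimovich's bound is of order $n$ for $n\le w$.

**The degree cannot be dropped from Proposition 8.** Choose $c$ with $\mathbb P(\theta_1>c)=1/d$, and let $f_i(\theta)=4c^2\max(\theta_i-c,0)$ for $i\le d$. Then
$$\Delta_f(1)=\log(1+16c^4)=O(\log\log d).$$
Add standard Gaussian noise to $f$ to obtain $Y$. The event $\theta_i>c+1/c$ has probability of order $1/d$. On this event $Y_i>c$ with conditional probability at least $1/2$, whereas $\mathbb P(Y_i>c)\le2/d$. Summing over the independent coordinates gives $\mathcal L(f)\ge I(\theta;Y)\gtrsim\log d$ for large $d$. The description length is then exponential in $\Delta_f(1)$.

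## 5 Trained models

Lemma 5 holds at every starting point, so it also applies to parameters chosen by an arbitrary algorithm. In this section the data distribution is arbitrary.

Let $f(x;\theta)$ be a real predictor, polynomial of degree at most $q$ in $\theta$. Let $R$ and $R_n$ be the expected and empirical risks for the loss $\ell=\log(1+|f(x;\theta)-y|^2)$. Put
$$F_n=\frac1n\sum_{i=1}^n\nabla_\theta f(x_i;\cdot)\nabla_\theta f(x_i;\cdot)^{\mathsf T},\qquad \widehat\Delta(\theta)=\sup_{0\le s\le\sigma}\mathbb E_\xi\log\det\Big(\mathrm{id}+\frac{21n\sigma^2}{q^2}F_n(\theta+s\xi)\Big),$$
where $\xi$ is a standard real Gaussian vector.

**Theorem 10.** *Fix $\theta_0\in\mathbb R^d$, $\sigma>0$, $M\ge1$ and $\eta,\delta\in(0,1)$. With probability at least $1-\delta$ over the sample, every $\hat\theta\in\mathbb R^d$ with*
$$\sup_{0\le s\le\sigma}\mathbb E_{x,y,\xi}\big[1+|f(x;\hat\theta+s\xi)-y|^2\big]\le M$$
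*satisfies*
$$R(\hat\theta)\le(1+\eta)^2R_n(\hat\theta)+\frac{2(2+\log nM)}{\eta n}\Big(\widehat\Delta(\hat\theta)+\frac{q^2\|\hat\theta-\theta_0\|^2}{2\sigma^2}+\log\frac e\delta\Big).$$

The bound concerns the deterministic trained predictor and contains no Hessian term. The population enters its right side only through $\log M$. The proof is in Appendix B.

## 6 Discussion

For smooth models, the Fisher spectrum determines the optimal learning curve up to polylogarithmic factors. In the average-case setting, this confirms the proposal of [1] and answers its question about tightness.

The result has limits. Theorem 4 concerns the best learner, which need not be efficient. Its constants are large and its exponent grows with depth, so it predicts rates but not numerical error values. It applies to ReLU networks, but their degree need not be polylogarithmic. Theorem 10 is proved only for polynomial models and retains a distance from initialization. The optimal powers of $q$ in both theorems remain open.

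## Appendix A. Proof of Proposition 3

Let $\theta(\phi)=\theta^\star+\xi\cos\phi+\xi'\sin\phi$, with $\xi,\xi'$ independent and distributed as $\mathcal N(0,\Sigma)$. The process $h(\theta(\phi))$ is stationary, and by Mehler's formula its correlation function is $\sum_k\mathbb E\|h_k\|^2\cos^k\phi$. Now $\cos^k\phi=\mathbb Ee^{i\phi T_k}$, where $T_k$ is a sum of $k$ independent signs. Parseval's identity therefore gives
$$\mathbb E\|\partial_\phi^jh\|^2=\sum_k\mathbb E\|h_k\|^2\,\mathbb ET_k^{2j}\ge\sum_kk^j\,\mathbb E\|h_k\|^2. \tag{9}$$

Fix $j=1+\lceil\log(n|\mathcal Y|)\rceil$ and an input $x$. For a random function $u(\phi)$, let $u_i$ be its $i$-th Taylor coefficient at zero. Say that $u$ has *size* $M\ge1$ if
$$\|u_0\|_{L^{2j}}\le M,\qquad\|u_i\|_{L^{2j/i}}\le M^i\quad(1\le i\le j).$$
The input coordinates, and the constant unit that carries the bias, have size $1$.

*Affine layers.* Suppose every input $v$ of a neuron has size $M$. For $i\ge1$, the $i$-th coefficients of $v\cos\phi$ and $v\sin\phi$ have $L^{2j/i}$ norm at most $eM^i$. Given the earlier layers, the centred weights contribute a Gaussian variable to the $i$-th coefficient of the preactivation. By Gaussian moment bounds and Minkowski's inequality, its norm is at most $\sqrt{2j}\cdot\sqrt2BeM^i$. The means contribute at most $BM^i$. The same estimates hold for $i=0$, in $L^{2j}$ and with $M$ in place of $M^i$. So the preactivation has size $7B\sqrt jM$.

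*Activations.* If $u$ has size $M$, then for $i\ge1$,
$$(\varphi\circ u)_i=\sum_{k=1}^i\frac{\varphi^{(k)}(u_0)}{k!}\sum_{\substack{i_1+\dots+i_k=i\\ i_1,\dots,i_k\ge1}}u_{i_1}\cdots u_{i_k}.$$
By Hölder's inequality, its $L^{2j/i}$ norm is at most $M^i\sum_k\binom{i-1}{k-1}A^k\le((1+A)M)^i$. Also $|\varphi(u_0)|\le A+A|u_0|$. Thus $\varphi\circ u$ has size $2AM$, and by induction the logits have size $M=(14AB\sqrt j)^L$.

*Output.* Since $|\mathcal Y|\le4^j$, the maximum over labels of the modulus of the $i$-th logit coefficient has $L^{2j/i}$ norm at most $(2M)^i$.

The map $\psi(u)=2\sqrt{\mathrm{softmax}(u)}$ is holomorphic on $\|\operatorname{Im}u\|_\infty\le1$, where its Euclidean norm is at most $2/\sqrt{\cos1}<3$. By Cauchy's estimate, its $k$-th derivative at a real point, as a multilinear map on $\ell_\infty$, has norm at most $3k^k\le9^kk!$. The composition formula above bounds the $j$-th coefficient of $\psi(u(\phi))$ in $L^2$ by $(20M)^j$.

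Integrating over $x$ and using (9), we obtain
$$\sum_kk^j\,\mathbb E\|h_k\|^2\le T^j,\qquad T=(20jM)^2\le(cj)^{L+2},\qquad c=196A^2B^2.$$
In particular $h\in W^{1,2}$, and the tail in Definition 2 is at most $q^{1-j}T^j$. This is at most $1/n$ once $q\ge(nT^j)^{1/(j-1)}$. The last quantity is at most $e(2c^2j)^{L+2}$, which proves the proposition. ∎

## Appendix B. Proof of Theorem 10

Put $\alpha=1/q$, $t=2\sigma^2\sinh^2\alpha$ and $b=2+\log(nM)$. Then $t\ge2\sigma^2/q^2$ and $e^2t\le21\sigma^2/q^2$. Extend $\ell$ to complex parameters by the same formula. Both $\ell$ and $e^\ell$ are psh.

Let $R^b,R_n^b$ be the risks for $\min(\ell,b)$. The following PAC-Bayes step is Catoni's [21]. For $X\in[0,1]$ we have $\mathbb Ee^{-\eta X}\le\exp(-(1-e^{-\eta})\mathbb EX)$, and $1-e^{-\eta}\ge\eta/(1+\eta)$. Markov's inequality and the variational inequality show that, with probability at least $1-\delta$, every probability measure $Q$ on $\mathbb C^d$ satisfies
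$$\mathbb E_QR^b\le(1+\eta)\Big[\mathbb E_QR_n^b+\frac b{\eta n}\Big(\mathrm{KL}(Q\|\gamma_{\theta_0,t})+\log\frac1\delta\Big)\Big]. \tag{10}$$

Take $Q=Q_{\hat\theta}$ from Lemma 5, applied to $P=(f(x_i;\cdot))_{i\le n}$. Consider
$$w(\phi)=\hat\theta+\sigma(\tanh\alpha\,\xi\cos\phi+\xi'\sin\phi).$$
At $\phi=i\alpha$ this has law $\gamma_{\hat\theta,t}$. At real $\phi$ it has law $\mathcal N(\hat\theta,s^2\mathrm{id})$ for some $s\le\sigma$. Lemmas 5 and 6 give
$$\mathrm{KL}(Q\|\gamma_{\hat\theta,t})+\mathbb E_Q\|P-P(\hat\theta)\|^2\le\widehat\Delta(\hat\theta),\qquad\mathbb E_Q\mathbb E_{x,y}\,e^\ell\le e^2M. \tag{11}$$

We now estimate the terms of (10). First, $\ell\le\min(\ell,b)+e^{\ell-b}$, so Lemma 5(i) and (11) give
$$R(\hat\theta)\le\mathbb E_QR\le\mathbb E_QR^b+1/n.$$
Second, Lemma 5(i) applied to linear functions shows that $Q$ has mean $\hat\theta$. Hence
$$\mathrm{KL}(Q\|\gamma_{\theta_0,t})=\mathrm{KL}(Q\|\gamma_{\hat\theta,t})+\|\hat\theta-\theta_0\|^2/t.$$
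Third, $\log(1+|a+z|^2)\le(1+\eta)\log(1+|a|^2)+(1+1/\eta)|z|^2$, and $1+1/\eta\le b/\eta$. Hence
$$\mathbb E_QR_n^b\le(1+\eta)R_n(\hat\theta)+\frac b{\eta n}\mathbb E_Q\|P-P(\hat\theta)\|^2.$$
Inserting these three estimates into (10) and using (11) proves the theorem. ∎
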